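\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\im}{im}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\tO}{\widetilde O}

\title{How Cheap Is an Exact Alarm Attribution?\\
Function/Law Shapley Values in Truly Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a monitored system raises an alarm, its operator needs to know which changes in the system are responsible for the score.
\citet{ts26} answer with the Shapley values of a game whose players are the structural functions and exogenous laws of a structural causal model (SCM).
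For ordered linear SCMs on \(d\) variables and quadratic scores, they compute all of these values exactly with \(O(d^4)\) arithmetic operations and \(O(d^2)\) memory.
We compute the same values, deterministically and under the same assumptions, with \(O(d^{2.589})\) operations.
If memory is held to \(O(d^2)\), the cost is \(O(d^{2.679})\), and it is \(\tO(d^3)\) with no fast matrix multiplication at all.
The method replaces quadrature by a calculation with one polynomial resolvent, which splits into logarithmically many layers whose rank falls as their degree rises.
For fixed-precision inputs, it returns the exact rational attributions in \(O(d^{3.589})\) bit operations.
We also show that a single attribution is at least as hard as matrix multiplication.
\end{abstract}

\section{Introduction}

An alarm reports that a system has changed, but not where.
The variables that move most may only be responding to a fault further upstream.
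Moreover, a node can fail through its response to its parents or through its own input, and the two failures call for different repairs.
A useful diagnosis divides the change in the alarm score among these possible causes, and it has to be available soon after the alarm.

\citet{ts26} define such a diagnosis as the Shapley vector of a game over hybrid SCMs.
Their main computational result (Theorem~3.1 and Corollary~3.2 there) evaluates it exactly for ordered linear SCMs and quadratic scores.
It runs a cubic moment recursion at each of \(d\) quadrature nodes, so the total cost is \(O(d^4)\), the square of the input size.
To our knowledge, no better bound has appeared.

Standard tools remove only part of this cost.
Fast matrix multiplication accelerates each quadrature node, but one matrix product per node still gives \(d^{\omega+1}\), which is \(d^{3.25}\) with the current bound on the matrix multiplication exponent \(\omega\).
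Fast inversion of polynomial matrices treats all nodes together, but the inverse has order \(d^3\) coefficients.
A subcubic algorithm cannot afford to write down a \(d\times d\) matrix at every node.

We keep the switching probability \(t\) symbolic and never expand the inverse.
All attributions are expressed through a resolvent \(G(t)\) and its entrywise square.
This resolvent is a sum of \(O(\log d)\) layers, where the layer of degree \(O(m)\) has rank \(O(d/m)\) and takes \(O(d^2)\) numbers to store.
In an entrywise product of two layers, either one layer has small rank or both have small degree.
Each case reduces to matrix products of subcubic total cost.

The paper establishes three results.
\begin{itemize}
\item \textbf{Truly subcubic exact attribution.} For every node-local player set, the full Shapley vector takes \(O(d^{2.589})\) operations, or \(O(d^{2.679})\) with quadratic memory (Theorem~\ref{thm:main} and Table~\ref{tab:cost}). We assume no sparsity, genericity, or conditioning.
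\item \textbf{No roundoff.} For \(\ell\)-bit inputs, the exact rational values take \(\tO(d^{3.589}\ell)\) bit operations (Corollary~\ref{cor:bits}).
\item \textbf{Limits on further speedup.} One attribution requires \(\Omega(d^\omega)\) operations. Any exponent below \(5/2\) would also count hypercliques polynomially faster than exhaustive search (Proposition~\ref{prop:lower}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Method & Matrix products & Operations & Memory\\
\midrule
\citet{ts26} & schoolbook & \(O(d^4)\) & \(O(d^2)\)\\
Quadrature applied to \eqref{eq:closed} & fast, square & \(O(d^{3.251})\) & \(O(d^2)\)\\
\midrule
Theorem~\ref{thm:main}(b) & schoolbook & \(\tO(d^3)\) & \(O(d^2)\)\\
Theorem~\ref{thm:main}(b) & fast, square & \(O(d^{2.679})\) & \(O(d^2)\)\\
Theorem~\ref{thm:main}(a) & fast, rectangular & \(O(d^{2.589})\) & \(O(d^{2.589})\)\\
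\bottomrule
\end{tabular}
\caption{Worst-case cost of the full exact Shapley vector. The notation \(\tO\) hides logarithmic factors.}
\label{tab:cost}
\end{table}

\section{Causal Score Attribution and Its Cost}
\label{sec:setup}

\paragraph{Regimes, players, and score.}
We use the model of \citet[Section~3]{ts26}.
In the reference regime \(r=0\) and the incident regime \(r=1\),
\[
x_j=(b_j^{(r)})^\top x_{<j}+e_j,\qquad e_j\sim Q_j^{(r)},\qquad j\in[d].
\]
The disturbances are independent, and \(Q_j^{(r)}\) has mean \(\mu_j^{(r)}\) and finite variance \(\nu_j^{(r)}\ge0\).
The score is \(\tau(x)=x^\top Wx+z^\top x\).
The label \(\mathtt F_j\) stands for replacing \(b_j^{(0)}\) by \(b_j^{(1)}\), and \(\mathtt Q_j\) for replacing \(Q_j^{(0)}\) by \(Q_j^{(1)}\).
A \emph{node-local player set} \(\mathcal U\) consists of \(K\le2d\) disjoint nonempty sets of labels, each contained in some \(\{\mathtt F_j,\mathtt Q_j\}\).
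Taking all singletons gives the function/law game, and taking all pairs gives the node-wise game.
Point-mass incident laws give the event reports of the same paper.

\paragraph{Shapley estimand.}
For \(U\subseteq\mathcal U\), let \(M^U\) be the SCM in which exactly the replacements belonging to players in \(U\) are made, and let \(T(M^U)\) be its expected score.
The quantities to compute are the Shapley values \citep{shapley53}
\[
\Phi_u=\sum_{U\subseteq\mathcal U\setminus\{u\}}\frac{|U|!\,(K-|U|-1)!}{K!}\bigl\{T(M^{U\cup\{u\}})-T(M^U)\bigr\},\qquad u\in\mathcal U.
\]
Let \(\widetilde T(p)\) be the mean of \(T(M^U)\) when each player \(u\) joins \(U\) independently with probability \(p_u\).
By \citet{owen72},
\begin{equation}
\Phi_u=\int_0^1\frac{\partial\widetilde T}{\partial p_u}(t\mathbf 1)\,dt,
\label{eq:owen}
\end{equation}
and the integrand is a polynomial of degree less than \(K\).

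\paragraph{Cost model.}
The input consists of \(\mathcal U\), the slopes, means and variances of both regimes, and \(W,z\).
As in the \(O(d^4)\) bound, we count arithmetic operations and stored numbers; a test for zero counts as one operation.
Each \(T(M^U)\) is a polynomial in the input with integer coefficients and total degree at most \(2d+1\).
Hence \(\Phi_u\) is defined over any field \(\K\) of characteristic zero or greater than \(2d\).
Our algorithms work over every such field.

Let \(\omega(k)\) be the exponent, over \(\mathbb Q\), of multiplying an \(n\times n^k\) matrix by an \(n^k\times n\) matrix, and put \(\omega=\omega(1)\).
Permuting the three dimensions leaves the exponent unchanged \citep{bcs97}.
For numerical values we use
\begin{equation}
\omega(k)=2\quad(0\le k\le\tfrac12),\qquad \omega(k)\le1+k+\frac1{4k}\quad(k\ge1),
\label{eq:omega}
\end{equation}
due to \citet{openai26} for \(k=1\) and to \citet{uznanski26} in general.
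Call \(\theta\in(2,3]\) \emph{attainable} if a bilinear scheme over \(\mathbb Q\) multiplies \(q\times q\) matrices with at most \(q^\theta\) products for some \(q\ge2\).
Recursion then multiplies \(n\times n\) matrices with \(O(n^\theta)\) operations and \(O(n^2)\) memory.
Every \(\theta\in(\omega,3]\) is attainable, and \(\theta=3\) corresponds to schoolbook multiplication.
A fixed rational scheme is valid over \(\K\) once \(d\) exceeds a constant.

\paragraph{Relation to attribution methods and polynomial linear algebra.}
Causal change attribution defines the node-wise game for general models, where exact evaluation enumerates coalitions \citep{budhathoki21,quintas24}.
Exact do-Shapley computation concerns interventions within one SCM, which is a different game \citep{witter26}.
Quadrature methods make one pass over the model per node \citep{mohammadi26,ts26}.

Several of our tools come from other fields.
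Entrywise squares of transfer matrices are familiar in the mean-square analysis of feedback with random gains \citep{elia05}.
A linear matrix pencil can be inverted explicitly in nearly cubic time, by stages that halve a dimension while doubling a degree \citep{jv05,zls15}.
\citet{sw17} and \citet{ks23} represent all powers of a matrix implicitly through its Frobenius form, and the latter expand the low powers by rectangular polynomial products.
Our layers follow these ideas.
Balancing a long rectangular product against a direct computation is the device behind fast dominance products \citep{matousek91,yuster09}, and obtaining a whole gradient from one scalar is classical \citep{bs83,bls03}.
What we add is a subcubic way to multiply by, solve with, and differentiate the entrywise square of a nilpotent resolvent, and the reduction of attribution to those tasks.

\section{Exact Attribution in Subcubic Time}
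\label{sec:main}

\paragraph{Resolvent form.}
A switch that is on with probability \(t\) acts, as far as second moments are concerned, like a fixed gain \(t\) plus a new uncorrelated disturbance.
The matrix of second moments can therefore be replaced by a vector \(v\) of effective variances.
Write \(\circ\) for the entrywise product and put \(\pi=t(1-t)\).
Let \(\Lambda\) be the linear functional on \(\K[t]\) with \(\Lambda[t^k]=1/(k+1)\) for \(k<2d\) and \(\Lambda[t^k]=0\) otherwise.

\begin{proposition}[Resolvent form of the attributions]
\label{prop:closed}
For any attainable \(\theta\), the following can be built with \(O(d^\theta)\) operations and \(O(d^2)\) memory: a power of two \(n\in[2d,14d]\), a strictly lower triangular \(N\in\K^{n\times n}\), vectors \(a,c\in\K^n\), and an index \(j\in[n]\) for each player \(u\).
With
\begin{equation}
G=N(I-tN)^{-1},\quad H=G\circ G,\quad v=(I-\pi H)^{-1}a,\quad\gamma=(I-\pi H^\top)^{-1}c,
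\label{eq:objects}
\end{equation}
they satisfy
\begin{equation}
\Phi_u=\Lambda\Bigl[(1-2t)(H^\top\gamma)_j(Hv)_j+2\sum_{i,k}\gamma_i\,G_{ij}G_{jk}G_{ik}\,v_k\Bigr].
\label{eq:closed}
\end{equation}
\end{proposition}

All objects in \eqref{eq:objects} are polynomial in \(t\), because \(N\) and \(H\) are nilpotent.
The bracket in \eqref{eq:closed} is the integrand of \eqref{eq:owen}.
Evaluating it at \(d\) quadrature nodes gives the second row of Table~\ref{tab:cost}.

\paragraph{Layered evaluation.}
In a Jordan basis, \(N\) shifts along disjoint chains.
Cutting the chains at every \(m\)th coordinate leaves a resolvent of degree less than \(m\).
Passing from cuts at multiples of \(m/2\) to cuts at multiples of \(m\) restores at most \(n/m\) links, so it changes the resolvent by a matrix of rank at most \(n/m\).
These differences are the layers of \(G\).
We treat a pair of layers through its rank if one of the two has at most \(n^\rho\) columns in its factors, and through its degree otherwise.
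The best threshold gives the exponent
\begin{equation}
\beta=\min_{0\le\rho\le1}\max\bigl\{\omega(1+\rho),\;1-\rho+\omega(\rho)\bigr\}.
\label{eq:beta}
\end{equation}

\begin{theorem}[Exact subcubic attribution]
\label{thm:main}
For any two ordered linear SCMs as in Section~\ref{sec:setup}, any quadratic score, and any node-local player set, the vector \((\Phi_u)_{u\in\mathcal U}\) can be computed exactly and deterministically within either of the following bounds.
\begin{enumerate}
\item[(a)] \(O(d^{\beta+\varepsilon})\) operations for every fixed \(\varepsilon>0\), where
\[
\beta\le\frac{13-\sqrt7}{4}<2.589 .
\]
\item[(b)] \(\tO\bigl(d^{\,\theta+(3-\theta)/(4-\theta)}\bigr)\) operations and \(O(d^2)\) memory, for every attainable \(\theta\).
This is \(\tO(d^3)\) for \(\theta=3\) and \(O(d^{2.679})\) for \(\theta\) close enough to \(9/4\).
\end{enumerate}
\end{theorem}

The recent bounds \eqref{eq:omega} affect only the numerical exponents.
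Strassen's scheme already makes part (b) run in \(O(d^{2.969})\) operations.
Table~3 of \citet{lgu18}, interpolated by convexity at \(\rho=0.343\), gives \(\beta<2.659\).
Supplement Sec.~\ref{app:alg} lists the steps of the algorithm, and Secs.~\ref{app:closed}--\ref{app:main} prove the theorem.

\paragraph{Rational output.}
The algorithm needs no irrational quadrature nodes, so it can be run modulo small primes.

\begin{corollary}[Attribution without roundoff]
\label{cor:bits}
Suppose every input number is an integer multiple of \(2^{-\ell}\) with absolute value at most \(2^\ell\), where \(\ell\ge1\).
Then all \(\Phi_u\) can be computed as exact fractions with \(\tO(d^{\beta+1+\varepsilon}\ell)\) bit operations for every fixed \(\varepsilon>0\), and hence with \(\tO(d^{3.589}\ell)\).
\end{corollary}

For \(\ell\le d^{0.41}\), this count of bit operations is asymptotically smaller than the count of real operations in the quadrature method.

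\section{Limits on Further Speedup}
\label{sec:lower}

Both reductions below concern one value, \(\Phi_{\mathtt F_d}\), of the function/law game.
Their proofs are in Supplement Sec.~\ref{app:lower}.

\begin{proposition}[Hardness of a single attribution]
\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Over \(\mathbb Q\), computing \(\Phi_{\mathtt F_d}\) requires \(\Omega(d^\omega)\) operations in the worst case.
\item[(ii)] Let \(\K\) have characteristic zero or greater than \(Ck^2\), for a suitable absolute constant \(C\).
The number of \(5\)-cliques in a \(3\)-uniform hypergraph on \(k\) vertices, as an element of \(\K\), can be found with \(\tO(k^4)\) operations and eight evaluations of \(\Phi_{\mathtt F_d}\) with \(d=O(k^2)\).
\end{enumerate}
\end{proposition}

By (i), the optimal exponent lies between \(\omega\) and \(\beta\).
By (ii), an exponent below \(5/2\) would count these cliques with \(k^{5-\Omega(1)}\) operations.
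\citet{lvw18} conjectured that even detecting them so quickly is impossible.
That conjecture was recently refuted \citep{fischer26,alman26,chan26}, so (ii) is not a conditional lower bound of \(d^{5/2}\).
It does show that lowering the exponent \(2.589\) by another \(0.09\) would require a method that beats exhaustive search for hypercliques.

\section{Conclusion and Limitations}

Exact function/law attribution takes truly subcubic time, even with the quadratic memory of the original algorithm.
Since the output is unchanged, the plug-in estimation guarantees of \citet{ts26} continue to apply; we do not strengthen them.
Our bounds are asymptotic, and we report no experiments.
The constants in fast matrix multiplication are large, and quadrature may well remain faster for a few hundred variables.
Jordan bases can be ill-conditioned, so the algorithm is meant for exact or modular arithmetic, and we make no claim of floating-point stability.
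The gap between \(\omega\) and \(\beta\) remains open.

\clearpage
\begin{center}\Large\bfseries Supplementary Material\end{center}
\appendix
\numberwithin{equation}{section}

\noindent\textbf{Contents of the appendices.}
Appendix~\ref{app:alg} records the imported routines and the algorithm.
Appendix~\ref{app:proofs} contains the proofs, in the order in which the algorithm needs them, followed by the two reductions.

\section{Algorithm and Imported Routines}
\label{app:alg}

\paragraph{Imported routines.}
Besides matrix multiplication, the algorithm uses two standard facts.
\begin{enumerate}
\item[(R1)] Two polynomial matrices of degree less than \(D\) can be multiplied using \(D\log^{O(1)}(2D)\) products and linear combinations of constant matrices of the same shapes \citep{ck91}.
\item[(R2)] For an \(n\times k\) matrix with \(k\le n\), an invertible column transformation that makes the nonzero columns independent takes \(O(nk^{\theta-1})\) operations.
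An \(n\times n\) inverse takes \(O(n^\theta)\), as does the column rank profile (the first maximal independent set of columns) of an \(n\times2n\) matrix.
All of these use \(O(n^2)\) memory \citep{jps13}.
\end{enumerate}

\paragraph{Two modes.}
We prove both parts of Theorem~\ref{thm:main} together.
In mode (a), let \(\rho\) attain the minimum in \eqref{eq:beta}, put \(\kappa=\beta+\varepsilon\), and fix an attainable \(\theta\le\kappa\); one exists because \(\beta\ge\omega\).
In mode (b), put \(\rho=(3-\theta)/(4-\theta)\) and \(\kappa=\theta+\rho\).
In both modes \(\kappa\ge\theta>2\).
A computation of size \(n\) is \emph{within budget} if it takes \(\tO(n^\kappa)\) operations and, in mode (b), \(O(n^2)\) memory.

\paragraph{Steps.}
\begin{enumerate}
\item Build \(N,a,c\) (Proposition~\ref{prop:closed}).
\item Find a Jordan basis of \(N\), from which the layers of \(G\) are read when needed (Lemmas~\ref{lem:jordan} and~\ref{lem:layers}).
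\item Compute \(v,\gamma,Hv,H^\top\gamma\) modulo \(t^n\) by recursion on the causal order (Lemma~\ref{lem:solve}).
\item Obtain the triple sums in \eqref{eq:closed}, for all \(j\) at once, as the gradient of one linear form (Sec.~\ref{app:main}).
\end{enumerate}

\section{Proofs and Supporting Lemmas}
\label{app:proofs}

\subsection{Resolvent form: proof of Proposition~\ref{prop:closed}}
\label{app:closed}

\begin{proof}
We first work over \(\mathbb R\) with nonnegative variances.

\emph{Step 1: one kind of switch.}
Take independent \(e_j^{(r)}\sim Q_j^{(r)}\) for all \(j\) and \(r\), and put \(\epsilon_j^{(r)}=e_j^{(r)}-\mu_j^{(r)}\).
Let the vector \(y\) list, in this order, the constant \(x_0=1\), the \(2d\) variables \(\epsilon_j^{(r)}\), the variables \(e_1,x_1,\dots,e_d,x_d\), and \(2d\) readout coordinates.
Pad these \(6d+1\) coordinates to the next power of two \(n\).
Let \(\xi\) agree with \(y\) in the first \(2d+1\) coordinates and vanish elsewhere.
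Then \(\E[\xi\xi^\top]=\Diag(a)\), where \(a\) lists \(1\), the variances \(\nu_j^{(r)}\), and zeros.

Let \(L\) be the matrix of the reference equations
\[
e_j=\mu_j^{(0)}x_0+\epsilon_j^{(0)},\qquad x_j=(b_j^{(0)})^\top x_{<j}+e_j,
\]
with all other rows zero. Define the linear forms
\[
\delta_j^{\mathtt F}=(b_j^{(1)}-b_j^{(0)})^\top x_{<j},\qquad
\delta_j^{\mathtt Q}=(\mu_j^{(1)}-\mu_j^{(0)})x_0+\epsilon_j^{(1)}-\epsilon_j^{(0)} .
\]
We assign indices to players and fill the corresponding rows of a matrix \(\Delta\).
A player \(\{\mathtt Q_j\}\) receives the index of \(e_j\) and the row \(\delta_j^{\mathtt Q}\).
A player \(\{\mathtt F_j\}\) or \(\{\mathtt F_j,\mathtt Q_j\}\) receives the index of \(x_j\) and the row \(\delta_j^{\mathtt F}\) or \(\delta_j^{\mathtt F}+\delta_j^{\mathtt Q}\), respectively.
The readout rows of \(\Delta\) are the forms \(x_j\pm\{(Wx)_j+z_jx_0\}\), and the matching entries of \(c\) are \(\pm\frac14\).
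All other rows of \(\Delta\) and entries of \(c\) are zero.
Both \(L\) and \(\Delta\) are strictly lower triangular, and no row of either refers to a readout coordinate.

For \(Z\in\{0,1\}^n\), solve \(y=Ly+Z\circ(\Delta y)+\xi\) and put \(w=\Delta y\).
Then \(x\) has the law of \(M^U\), where \(U\) consists of the players whose coordinate of \(Z\) is one.
Moreover, \(\sum_ic_iw_i^2=\sum_jx_j\{(Wx)_j+z_j\}=\tau(x)\).
With \(N=\Delta(I-L)^{-1}\), we obtain
\begin{equation}
w=N(\xi+Z\circ w),\qquad T(M^U)=c^\top\E[w\circ w].
\label{eq:normal}
\end{equation}
The matrix \(N\) is strictly lower triangular and costs one inversion and one product.

\emph{Step 2: effective variances.}
Let the \(Z_i\) be independent Bernoulli\((p_i)\) variables, independent of \(\xi\).
Put \(s=\E[w\circ w]\), now averaging over \(Z\) as well.
By \eqref{eq:normal}, \(c^\top s=\widetilde T(p)\), and this depends only on the coordinates of \(p\) that belong to players.
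Set \(\eta=\xi+(Z-p)\circ w\). Then
\[
w=G_p\eta,\qquad G_p=\{I-N\Diag(p)\}^{-1}N .
\]
By triangularity, \(w_j\) is a linear combination of \(\xi_1,\dots,\xi_{j-1}\) whose coefficients depend only on \(Z_1,\dots,Z_{j-1}\).
For \(i<j\), it follows that \(\E[\eta_i\xi_j]=0\) and that \(Z_j\) is independent of \((\eta_i,\xi_j,w_j)\).
Therefore
\[
\E[\eta_i\eta_j]=\E[\eta_i\xi_j]+\E[Z_j-p_j]\,\E[\eta_iw_j]=0,\qquad
\E[\eta_j^2]=a_j+p_j(1-p_j)s_j .
\]
With \(H_p=G_p\circ G_p\) and \(\Pi_p=\Diag\{p\circ(\mathbf 1-p)\}\), this gives
\begin{equation}
s=H_p(a+\Pi_ps).
\label{eq:fixed}
\end{equation}
At \(p=t\mathbf 1\), the vector \(a+\pi s\) solves \(v=a+\pi Hv\). Hence it equals \(v\), and \(s=Hv\).

\emph{Step 3: differentiation.}
Let a dot denote \(\partial/\partial p_j\) at \(p=t\mathbf 1\), and let \(\mathbf e_j\) be the \(j\)th unit vector.
We have \(\dot G=G\mathbf e_j\mathbf e_j^\top G\), so \(\dot H_{ik}=2G_{ij}G_{jk}G_{ik}\).
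Differentiating \eqref{eq:fixed} gives
\[
(I-\pi H)\dot s=\dot Hv+(1-2t)s_jH\mathbf e_j .
\]
Multiply on the left by \(\gamma^\top=c^\top(I-\pi H)^{-1}\).
This shows that \(c^\top\dot s\) is the bracket in \eqref{eq:closed}.
It is also the integrand in \eqref{eq:owen}, so its degree is less than \(2d\), and \(\Lambda\) integrates it exactly.

Finally, both sides of \eqref{eq:closed} are polynomials in the input with coefficients in \(\mathbb Z[1/(2d)!]\).
They agree on an open set of real inputs, so they agree over \(\K\).
\end{proof}

\subsection{Jordan basis and layers}

In this subsection and the next, \(n\) is any power of two, \(N\) is any strictly lower triangular \(n\times n\) matrix, and \(G,H\) are as in \eqref{eq:objects}.
Apart from its memory bound, the first lemma is a special case of \citet{storjohann01}.
We give a direct proof, using the doubling idea of \citet{kg85}, to control the memory.

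\begin{lemma}[Jordan basis]
\label{lem:jordan}
With \(\tO(n^\theta)\) operations and \(O(n^2)\) memory, one can find \(P\) and \(J\) such that \(N=PJP^{-1}\), where \(J_{i+1,i}\in\{0,1\}\) and all other entries of \(J\) vanish.
\end{lemma}

\begin{proof}
Write \(\mathcal N_h=\ker N^h\), and call the least \(h\) with \(b\in\mathcal N_h\) the height of \(b\).
For the widths \(m=n,n/2,\dots,1\) in turn, we keep two matrices for each multiple \(h\) of \(m\) in \([0,n)\).
The columns of \(B_h\) represent a basis of \(\mathcal N_{h+m}/\mathcal N_h\), and \(B_h'=N^hB_h\).
The \(B_h\) have \(n\) columns in total.
Initially \(B_0=B_0'=I\).

To halve \(m\), compute \(N^{m/2}\) by repeated squaring, and compute all \(B_h''=N^{m/2}B_h'\) in one product.
For each \(h\), find a column transformation that makes the nonzero columns of \(B_h''\) independent, and apply it to \(B_h,B_h',B_h''\).
By (R2), this costs \(O(n^\theta)\) over all \(h\).
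The kernel of \(N^{h+m/2}\) on \(\mathcal N_{h+m}/\mathcal N_h\) is \(\mathcal N_{h+m/2}/\mathcal N_h\).
Thus the columns of \((B_h,B_h')\) where \(B_h''\) vanishes form the new pair at \(h\), and the remaining columns of \((B_h,B_h'')\) form the new pair at \(h+m/2\).

At width one, \(B=[B_0\;B_1\;\cdots]\) is a basis sorted by height, and its columns of height at most \(h\) span \(\mathcal N_h\).
Select the columns of \(B\) that lie in the column rank profile of \([N\;B]\).
They span \(\K^n\) modulo \(\im N\).
Since \(N\) is nilpotent, their chains \(b,Nb,N^2b,\dots\) span \(\K^n\).
The number of selected columns of height at most \(h\) is \(\dim\{(\mathcal N_h+\im N)/\im N\}\), which is the number of Jordan blocks of size at most \(h\).
So the selected heights sum to \(n\), and the nonzero chain vectors form a basis.
Listed chain by chain, they are the columns of \(P\).
Given the first \(m\) vectors of every chain, one product with \(N^m\), on at most \(n\) columns, gives the next \(m\).
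Hence \(P\) costs \(O(\log n)\) further products.
\end{proof}

For \(m\in\{1,2,4,\dots,n\}\), an \emph{\(m\)-factor} is an \(n\times(n/m)\) polynomial matrix of degree less than \(3m\).
It has \(3n^2\) coefficients.
An \emph{\(m\)-layer} is a product \(XY^\top\) of two \(m\)-factors, stored as the pair \((X,Y)\).

\begin{lemma}[Layer decomposition]
\label{lem:layers}
We have \(G=\sum_mG^{[m]}\), summed over \(m=1,2,4,\dots,n\), where \(G^{[m]}=X_mY_m^\top\) is an \(m\)-layer whose factors have degree less than \(m\).
Given \(N\), \(P\), \(J\) and \(P^{-1}N\), each pair \((X_m,Y_m)\) can be written down in \(O(n^2)\) steps.
\end{lemma}

\begin{proof}
Obtain \(J_m\) from \(J\) by setting the entry \((i+1,i)\) to zero whenever \(m\) divides \(i\).
Then \(J_1=0\), \(J_n=J\), and \(J_m^m=0\).
Thus \(R_m=(I-tJ_m)^{-1}\) has degree less than \(m\), and \(G=PR_nP^{-1}N\).
Put \(G^{[1]}=N\), with \(X_1=I\) and \(Y_1=N^\top\).
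For \(m\ge2\), put
\[
G^{[m]}=P(R_m-R_{m/2})P^{-1}N=t\,PR_m(J_m-J_{m/2})R_{m/2}P^{-1}N .
\]
The sum telescopes to \(G\).
The matrix \(J_m-J_{m/2}\) is supported on the entries \((i+1,i)\) with \(i\) an odd multiple of \(m/2\), and there are \(n/m\) such \(i\).
For each of them, give \(X_m\) the column \(J_{i+1,i}PR_m\mathbf e_{i+1}\), and give \(Y_m^\top\) the row \(t\,\mathbf e_i^\top R_{m/2}P^{-1}N\).
Their degrees are at most \(m-1\) and \(m/2\).
Each of their coefficients is zero, a column of \(P\), or a row of \(P^{-1}N\), so it can simply be copied.
\end{proof}

\begin{lemma}[Multiplication by a factor]
\label{lem:factor}
Let \(X\) be an \(m\)-factor, and let \(S\) be a polynomial matrix with \(k\) columns and degree \(O(D)\), where \(D\ge m\).
Each of \(XS\) and \(X^\top S\), when defined, reduces to one constant matrix product of shape \(O(n)\times O(n)\times O(kD)\) and \(O(nkD)\) copies and additions.
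The result again has degree \(O(D)\).
\end{lemma}

\begin{proof}
Write \(X=\sum_{l<3m}X^{(l)}t^l\), and let \(\mathbf X=[X^{(0)}\;\cdots\;X^{(3m-1)}]\in\K^{n\times3n}\).
Then \(XS\) is \(\mathbf X\) times the vertical stack of \(S,tS,\dots,t^{3m-1}S\).
Also, \(X^\top S=\sum_lt^lX^{(l)\top}S\) is a shifted sum of the blocks of \(\mathbf X^\top S\).
In either case, a constant matrix acts on \(O(kD)\) coefficient vectors.
\end{proof}

\subsection{Entrywise products and triangular systems}

\begin{lemma}[Entrywise product of two layers]
\label{lem:hadamard}
Let \(A=XY^\top\) be an \(m\)-layer, let \(A'=X'Y'^\top\) be an \(m'\)-layer, and let \(f,g\in\K[t]^n\) have degree less than \(n\).
\begin{enumerate}
\item[(i)] The vector \((A\circ A')f\) can be computed within budget.
\item[(ii)] The scalar \(\Lambda[g^\top(A\circ A')f]\) is linear in each of \(X,Y,X',Y'\). Its gradient with respect to the coefficients of any one of them can be computed within budget.
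\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, assume \(m\le m'\). Put \(r=n/m'\).

\emph{Part (i), small rank: \(r\le n^\rho\).}
We use
\begin{equation}
(A\circ A')f=\sum_{l=1}^rX'_{:,l}\circ\bigl\{XY^\top(Y'_{:,l}\circ f)\bigr\}.
\label{eq:lowrank}
\end{equation}
The entrywise products cost \(\tO(n^2r)\) by (R1).
Apply \(Y^\top\) and then \(X\) by Lemma~\ref{lem:factor} with \(D=n\).
In mode (a), treat the \(r\) columns together.
The two products have shape \(O(n)\times O(n)\times O(n^{1+\rho})\), so the total is \(\tO(n^{\omega(1+\rho)+\varepsilon})\).
In mode (b), treat one column at a time.
This takes \(\tO(rn^\theta)\le\tO(n^{\theta+\rho})\) operations and \(O(n^2)\) memory.

\emph{Part (i), small degree: \(r>n^\rho\).}
Write \(f=\sum_{l<r}t^{lm'}f_l\) with \(\deg f_l<m'\), and let \(F=[f_0\;\cdots\;f_{r-1}]\).
Expand \(A\) and \(A'\) from their factors, and form \(A\circ A'\), which has degree \(O(m')\).
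Multiply it by \(F\), and add the columns of the result with the shifts \(t^{lm'}\).

In mode (a), expanding \(A\) takes \(\tO(m)\) products of shape \(n\times(n/m)\times n\), by (R1).
Since \(n/m\ge r>n^\rho\), each splits into \(O(n^{1-\rho}/m)\) products with inner dimension at most \(\lceil n^\rho\rceil\).
The cost is \(\tO(n^{1-\rho+\omega(\rho)+\varepsilon})\).
The same bound holds for expanding \(A'\) and, after permuting dimensions, for the product with \(F\).
The entrywise product costs \(\tO(n^2m')\le\tO(n^{3-\rho})\), which is no larger because \(\omega(\rho)\ge2\).

In mode (b), cut the \(n\times n\) matrices into \((m')^2\) tiles of size \(r\times r\).
Carry out the same steps one tile at a time, and accumulate the results.
A tile of \(A\) is a sum of \(m'/m\) products of \(r\times r\) matrices of degree \(O(m)\).
A tile of \(A'\), and the product with the matching rows of \(F\), are each one \(r\times r\) product of degree \(O(m')\).
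So a tile costs \(\tO(m'r^\theta)\) operations, and its memory is \(r^2m'\log^{O(1)}(2m')=O(n^2)\).
The total is
\[
\tO\bigl((m')^3r^\theta\bigr)=\tO(n^3r^{\theta-3})\le\tO\bigl(n^{3-\rho(3-\theta)}\bigr)=\tO(n^{\theta+\rho}),
\]
where the last step uses \(\rho(4-\theta)=3-\theta\).

\emph{Part (ii).}
The computation in (i) is a sum of pieces.
There is a single piece in mode (a), and one piece per column or per tile in mode (b).
Each factor enters each piece once.
With \(f\) and three factors held fixed, a piece is therefore a composition of \(O(1)\) linear maps of the fourth factor.
Each map is a product with a fixed constant or polynomial matrix, an entrywise product with fixed polynomials, or a pattern of copies and additions.
The fixed operands are produced by running that piece as in (i).

On coefficient arrays, the transpose of \(S\mapsto C(t)S\) sends \(\bar S\) to the coefficients of \(C(1/t)^\top\bar S(t)\) in the degree range of \(S\).
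This is a polynomial product with degrees of the same order and with the three dimensions permuted.
The same holds for right multiplication and for entrywise products, and copying and adding are transposes of each other.
Thus each transposed piece obeys the time and memory bounds proved above.

The gradient of \(y\mapsto\Lambda[g^\top y]\) is the array of numbers \(\Lambda[t^lg_i]\), for \(i\in[n]\) and \(l=O(n)\).
It takes one polynomial product per \(i\), hence \(\tO(n^2)\) operations.
Apply each transposed piece to the part of this array that the piece writes to.
The sum of the results, accumulated in an array of \(3n^2\) numbers, is the required gradient.
\end{proof}

\begin{lemma}[Triangular systems]
\label{lem:solve}
For \(f\in\K[t]^n\) of degree less than \(n\), the vectors \(Hf\) and \((I-\pi H)^{-1}f\bmod t^n\) can be computed within budget.
The same holds with \(H^\top\) in place of \(H\).
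\end{lemma}

\begin{proof}
We have \(H=\sum_{m,m'}G^{[m]}\circ G^{[m']}\), with \(O(\log^2n)\) terms.
Lemmas~\ref{lem:jordan}, \ref{lem:layers} and~\ref{lem:hadamard}(i), applied to one term at a time, give \(Hf\).
The transpose of a layer is a layer, so they also give \(H^\top f\).

Let \(\mathcal I\subseteq[n]\) be a dyadic interval of length \(k\), and use the subscript \(\mathcal I\) for principal submatrices.
By triangularity, \((N^l)_{\mathcal I}=(N_{\mathcal I})^l\) for all \(l\).
Hence \(H_{\mathcal I}\) is the matrix \(H\) associated with \(N_{\mathcal I}\).
Split a vector of degree less than \(n\) into \(n/k\) parts of degree less than \(k\), and apply the first paragraph at size \(k\) to each part.
This multiplies the vector by \(H_{\mathcal I}\) with \(\tO(nk^{\kappa-1})\) operations and, in mode (b), \(O(nk)\) memory.

Now solve \((I-\pi H_{\mathcal I})y=f_{\mathcal I}\) modulo \(t^n\) recursively.
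If \(k=1\), then \(H_{\mathcal I}=0\) and \(y=f_{\mathcal I}\).
Otherwise, solve on the first half of \(\mathcal I\) to get \(y_1\).
Add the second half of \(\pi H_{\mathcal I}\binom{y_1}{0}\) to the second half of the right side, and then solve on the second half.
The \(n/k\) intervals of length \(k\) cost \(\tO(n^2k^{\kappa-2})\le\tO(n^\kappa)\) together, and there are \(O(\log n)\) lengths.
The solution overwrites \(f\), and the workspace is reused after every multiplication.
For \(H^\top\), take the two halves in the opposite order.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:bits}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:closed}.
Since \(n\ge2d\), the functional \(\Lambda\) vanishes on multiples of \(t^n\).
We may therefore replace \(v\) and \(\gamma\) by their remainders modulo \(t^n\).
Lemma~\ref{lem:solve} computes these, and then \(Hv\) and \(H^\top\gamma\), within budget.
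The first term of \eqref{eq:closed} takes \(\tO(n^2)\) further operations for all \(j\).

For the second term, let \(h\in\K^n\) and \(E=\Diag(h)\), and consider the linear form
\[
\psi(h)=\Lambda\bigl[\gamma^\top\{G\circ(GEG)\}v\bigr]
=\sum_jh_j\,\Lambda\Bigl[\sum_{i,k}\gamma_iG_{ij}G_{jk}G_{ik}v_k\Bigr].
\]
We need its gradient.
Expanding the three copies of \(G\) into layers writes \(\psi\) as a sum of \(O(\log^3n)\) forms
\begin{equation}
\Lambda\bigl[\gamma^\top\{G^{[m'']}\circ(G^{[m]}EG^{[m']})\}v\bigr].
\label{eq:triple}
\end{equation}
The inner product of matrices is again a layer, because
\[
G^{[m]}EG^{[m']}=
\begin{cases}
X_m\,\bigl(G^{[m']\top}EY_m\bigr)^\top,& m\ge m',\\[2pt]
\bigl(G^{[m]}EX_{m'}\bigr)\,Y_{m'}^\top,& m<m'.
\end{cases}
\]
Indeed, put \(\bar m=\max(m,m')\), and let \(V(h)\) be the matrix in parentheses.
It has \(n/\bar m\) columns, and its degree is less than \(3\bar m\) by Lemma~\ref{lem:layers}.
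So it is an \(\bar m\)-factor.

The form \eqref{eq:triple} depends on \(h\) only through \(V(h)\), and Lemma~\ref{lem:hadamard}(ii) gives its gradient with respect to that factor.
The linear map \(h\mapsto V(h)\) scales the rows of a fixed factor and then applies Lemma~\ref{lem:factor} twice, with \(k=n/\bar m\) and \(D=\bar m\).
Its transpose therefore consists of two products of \(O(n)\times O(n)\) matrices and \(O(n^2)\) other operations.
By the chain rule, the gradient of \eqref{eq:triple} in \(h\) is obtained within budget.
Summing over the triples, one at a time, gives \(\nabla\psi\) and completes \eqref{eq:closed}.

Since \(n=O(d)\), this proves both general bounds; in (a), the logarithms are absorbed because \(\varepsilon\) is arbitrary.
For the value of \(\beta\), take \(\rho=(\sqrt7-1)/4<\frac12\). By \eqref{eq:omega},
\[
1-\rho+\omega(\rho)=3-\rho=\frac{13-\sqrt7}4,\qquad
\omega(1+\rho)\le1+\frac{3+\sqrt7}4+\frac{3-\sqrt7}2=\frac{13-\sqrt7}4 .
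\]
In (b), the exponent tends to \(\frac94+\frac37=\frac{75}{28}<2.679\) as \(\theta\downarrow\frac94\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Each \(T(M^U)\) has integer coefficients and degree at most \(2d+1\) in the input.
Hence \(I_u=(2d)!\,2^{(2d+1)\ell}\,\Phi_u\) is an integer.
In any hybrid, the coefficient of \(e_i\) in \(x_j\) is a sum of at most \(2^d\) path products, each of absolute value at most \(2^{d\ell}\).
Thus \(|T(M^U)|\le2^{O(d\ell)}\).
Since \(|\Phi_u|\le2\max_U|T(M^U)|\), we get \(|I_u|<2^\lambda\) for an explicit integer \(\lambda=O(d\ell+d\log d)\).

Take the first \(\lambda+1\) primes above \(2d\).
They have size \(\tO(\lambda)\), they can be found by a sieve, and their product exceeds \(2^{\lambda+1}\).
Reduce the input modulo each prime \(q\), run Theorem~\ref{thm:main}(a) over \(\mathbb F_q\), and recover each \(I_u\) by Chinese remaindering.
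No prime has to be discarded, because the Jordan bases are computed separately in each field.
Simultaneous reduction and reconstruction take \(\tO(\lambda)\) bit operations per number \citep[Chapter~10]{gg13}.
The total is \(\tO(\lambda d^{\beta+\varepsilon})\).
\end{proof}

\subsection{Reductions: proof of Proposition~\ref{prop:lower}}
\label{app:lower}

In both constructions, the two regimes have the same laws, and only the designated roots have nonzero disturbances.
If \(y\) and \(y'\) are linear forms in earlier nodes, a new node with reference equation \(y'\) and incident equation \(y'+y\) equals \(y'+Zy\), where \(Z\) indicates its function player.
Two nodes \(Zy\) and \(Z'y\) make \(\zeta y\) available as a linear form, where \(\zeta=Z-Z'\).
When all switches are on independently with probability \(t\), we have \(\E\zeta=0\) and \(\E\zeta^2=2\pi\).
The last node will be \(x_d=Z_dy\) for some form \(y\), and the score will be \(x_d^2\).
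Then \eqref{eq:owen} reads
\begin{equation}
\Phi_{\mathtt F_d}=\int_0^1\E[y^2]\,dt .
\label{eq:last}
\end{equation}

\begin{proof}[Proof of (i)]
Let \(k=\lfloor(d-1)/4\rfloor\), and let \(A,B,C\) be \(k\times k\) matrices.
Take \(k\) independent roots \(x\) of mean zero and variance one, and \(k\) nodes \(x'=Bx\).
With \(2k\) more nodes, form \(y=\sum_i\zeta_i(Ax'+Cx)_i\).
Leave any spare nodes isolated.
By \eqref{eq:last}, \(\Phi_{\mathtt F_d}=\frac13\|AB+C\|_{\mathrm F}^2\), and so \(AB=\frac32\nabla_C\Phi_{\mathtt F_d}-C\).

An algorithm with zero tests follows a single path on a nonempty Zariski-open set of inputs \((A,B,C)\).
That path is a straight-line program for this polynomial.
By \citet{bs83}, the gradient has a program at most a constant factor longer.
Multiplying \(k\times k\) matrices requires \(\Omega(k^\omega)\) nonscalar operations, even if divisions are allowed \citep[Chapters~7, 14 and~15]{bcs97}.
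The claim follows.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Encoding the count.}
Let \(\chi\) be the edge indicator on \([k]^3\), equal to zero on triples with a repeated vertex.
Let \(w_{ii'jj'}\) be the product of \(\chi\) over the four triples within \((i,i',j,j')\).
By fast interpolation, find polynomials of degree less than \(k\) such that, for \(s\in[k]\),
\[
f_{jj'}(s)=\chi(j,j',s),\quad
g_{ii'j}(s)=\chi(i,i',s)\chi(i,j,s)\chi(i',j,s),\quad
h_{ii'l}(s)=\chi(i,l,s)\chi(i',l,s).
\]
The product \(w_{ii'jj'}f_{jj'}(s)g_{ii'j}(s)h_{ii'j'}(s)\) tests all ten triples within \((i,i',j,j',s)\).
Its sum over the five indices is \(120\,\mathcal C\), where \(\mathcal C\) is the number of cliques.
Put
\[
\alpha_{jj'}=t^{3kj'}f_{jj'},\qquad
\alpha'_{ii'}=\sum_{l=1}^kt^{3k(k-l)}h_{ii'l},\qquad
F=\sum_{i,i',j,j'}\alpha'_{ii'}\,w_{ii'jj'}\,g_{ii'j}\,\alpha_{jj'} .
\]
Then \(\deg F<D:=6k^2\).
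The terms with \(l=j'\) have all their exponents in \([3k^2,3k^2+3k)\), and the other terms have none there.
Define a linear functional \(\lambda\) by \(\lambda[t^{3k^2+q}]=\sum_{s\in[k]}s^q\) for \(0\le q<3k\), and by zero on all other monomials.
Then \(\lambda[F]=120\,\mathcal C\).

\emph{Writing \(\lambda\) as an integral.}
The polynomial \(\phi_q=\pi^{-2}(d/dt)^q\pi^{q+2}\) has degree \(q\) and integer coefficients.
Integration by parts shows that \(\int_0^1\pi^2\phi_qt^l\,dt\) vanishes for \(l<q\), and that for \(l\ge q\) it equals
\[
(-1)^q\frac{l!\,(l+2)!\,(q+2)!}{(l-q)!\,(l+q+5)!}.
\]
For \(l,q<D\), this is a triangular matrix whose diagonal is nonzero in \(\K\).
So \(O(D^2)\) operations give a polynomial \(\phi\) of degree less than \(D\) with \(\int_0^1\pi^2\phi\,t^l\,dt=\lambda[t^l]\) for all \(l<D\).

\emph{Building the SCMs.}
For a polynomial \(b=\sum_lb_lt^l\) and switches \(Z_1,Z_2,\dots\), write \(\widehat b=\sum_lb_lZ_1\cdots Z_l\), so that \(\E\widehat b=b(t)\).
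A forward chain of nodes \(y_l=Z_ly_{l-1}\) makes \(\widehat b\,y_0\) a linear form for every \(b\) of degree at most the length of the chain.
A Horner chain \(y_{l-1}=Z_ly_l+\sum_ib_{i,l-1}y_i'\), built in decreasing order of \(l\), produces \(\sum_i\widehat b_iy_i'\) from given forms \(y_i'\).

Take one root \(x_1\) of mean zero and variance one. For each \(\sigma\in\{\pm1\}^3\), build
\[
y=\sum_{i,i'}\bigl(1+\sigma_1\widehat{\phi\alpha'_{ii'}}\bigr)\,\zeta'_{ii'}
\sum_{j,j'}\bigl(w_{ii'jj'}+\sigma_2\widehat g_{ii'j}\bigr)\,\zeta_{jj'}\,
\bigl(1+\sigma_3\widehat\alpha_{jj'}\bigr)\,x_1 .
\]
From right to left, this uses the following nodes:
\begin{itemize}
\item one forward chain of length \(D\) for all the \(\widehat\alpha_{jj'}\);
\item \(2k^2\) nodes for the \(\zeta_{jj'}\);
\item for each \(j\), a forward chain of length \(k\) that starts from \(\sum_{j'}\zeta_{jj'}(1+\sigma_3\widehat\alpha_{jj'})x_1\) and serves all the \(\widehat g_{ii'j}\);
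\item \(2k^2\) nodes for the \(\zeta'_{ii'}\);
\item one Horner chain of length \(2D\).
\end{itemize}
Thus \(d=O(k^2)\), and all slopes are computed with \(\tO(k^4)\) operations.

The variables \(\zeta_{jj'}\) and \(\zeta'_{ii'}\) are centered, and they are independent of each other and of the chain switches.
All cross terms in \(\E[y^2]\) therefore vanish.
The three groups of chains have disjoint switches, so
\[
\E[y^2]=4\pi^2\sum_{i,i',j,j'}
\E\bigl(1+\sigma_1\widehat{\phi\alpha'_{ii'}}\bigr)^2\;
\E\bigl(w_{ii'jj'}+\sigma_2\widehat g_{ii'j}\bigr)^2\;
\E\bigl(1+\sigma_3\widehat\alpha_{jj'}\bigr)^2 .
\]
For a constant \(w\), we have \(\E(w+\widehat b)^2-\E(w-\widehat b)^2=4wb(t)\).
Combining this with \eqref{eq:last} gives
\[
\sum_\sigma\sigma_1\sigma_2\sigma_3\,\Phi_{\mathtt F_d}^{(\sigma)}
=256\int_0^1\pi^2\phi F\,dt=256\cdot120\,\mathcal C .
\]
The first equality is a polynomial identity in the coefficients of \(\phi,\alpha,\alpha',g\).
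Its denominators have only prime factors of size \(O(k^2)\), so it also holds over \(\K\).
\end{proof}

\end{document}
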